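\documentclass{ifacconf}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage{natbib}
\newtheorem{Rem}{Remark}
\newtheorem{Def}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Wd}{\mathcal{W}}
\DeclareMathOperator{\sh}{sh}
\DeclareMathOperator{\out}{out}
\DeclareMathOperator{\der}{der}
\begin{document}
\begin{frontmatter}

\title{Optimal Approximation Rates for Symplectic Runge-Kutta Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Networks built from symplectic partitioned Runge-Kutta (SPRK) methods are protected against vanishing gradients, but their layers are strongly constrained. The universal approximation theorem stated for them gives no bound on the depth, and its proof produces only gradient fields. We show that an SPRK network with $N$ layers and state dimension $2n$ approximates every $C^r$ map from the $n$-cube to $\R^n$ with uniform error $O(N^{-2r/n})$. This holds for every consistent explicit method, every step size and every continuous activation that is $C^2$ and non affine on some interval. The rate is optimal for piecewise polynomial activations in this class. We also prove that a continuous activation gives a universal network exactly when it is not affine.
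\end{abstract}

\begin{keyword}
Deep neural network, symplectic integrator, universal approximation, approximation rate, Lagrangian embedding, bit extraction.
\end{keyword}

\end{frontmatter}

\section{Introduction}
A structural constraint on a neural network can provide guarantees for training, but it may cost accuracy. For Hamiltonian networks the constraint is symplecticity, and the guarantee is a lower bound on the norm of the Jacobians used in backpropagation (\cite{Galimberti2023}). \cite{MOB2024} extended this architecture to explicit symplectic partitioned Runge-Kutta (SPRK) methods. They stated that the resulting SPRK Net, with input $(q_0,p_0)=(0,\xi)\in\R^{2n}$ and output $q_N$, is a universal approximator. Their theorem does not say how many layers are needed. Moreover, the networks used in its proof output gradient fields, so the argument is incomplete for $n\ge2$, see Remark~\ref{rem:gap}.

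The closest quantitative result is due to \cite{Zakwan2023}, who obtain the rate $N^{-1/2}$ for Barron functions. Their structure matrix is trained separately in each layer, so the network need not preserve any one symplectic form. For a fixed form, the density theorems in (\cite{Turaev2003,SympNets2020,Berger2022,Feng2026}) concern targets that are themselves symplectic.

For unconstrained networks much more is known. ReLU networks with $O(N)$ parameters approximate $C^r$ functions of $n$ variables at the optimal rate $N^{-2r/n}$ (\cite{Yarotsky2018,YZ2020}). \cite{Siegel2023} reaches this rate with width $25n+31$, and \cite{Nagler2026} treats width and depth jointly. For activations with a point of nonzero curvature, \cite{YZ2020} obtain every exponent below $2r/n$. These constructions keep intermediate results in spare coordinates, which can be overwritten freely. In SPRK Net, by contrast, the data form an embedded Lagrangian submanifold of $\R^{2n}$ in every layer.

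We prove that SPRK Net nevertheless attains the rate $N^{-2r/n}$ for all $n\ge1$ and $r>0$, without logarithmic factors and without any change of the architecture (Theorem~\ref{th:main}). We add a matching lower bound for piecewise polynomial activations, and we characterize the continuous activations for which the network is universal. The proof has two main ingredients. The first is a calculus that performs bit extraction by symplectic maps without spare coordinates. The second is an explicit product of a bounded number of shears that moves the plane $q=0$ close to the graph of an arbitrary vector field.

\section{Preliminaries}

\subsection{SPRK network}
Fix a step size $h>0$, a continuous activation $\sigma:\R\to\R$ acting componentwise, and weights with $\sum_{i=1}^s b_i=\sum_{i=1}^sB_i=1$. One layer of SPRK Net updates $z=(q,p)\in\R^{2n}$ by performing, for $i=1,\dots,s$,
\begin{equation}\label{eq:layer}
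\begin{aligned}
q&\leftarrow q+hb_i\big(W_{2,i}^\top\sigma(W_{2,i}\,p+\beta_{2,i})+\eta_{2,i}\big),\\
p&\leftarrow p-hB_i\big(W_{1,i}^\top\sigma(W_{1,i}\,q+\beta_{1,i})+\eta_{1,i}\big).
\end{aligned}
\end{equation}
The $n\times n$ matrices $W$ and the vectors $\beta,\eta$ are trained. The Jacobian of each layer preserves the canonical form given by $J(q,p)=(p,-q)$.

Take the same parameters at all stages, set those of one line of \eqref{eq:layer} to zero, and let the remaining matrix have a single nonzero row $w^\top$. The layer then becomes one of the maps
\begin{equation}\label{eq:elem}
\begin{aligned}
q&\leftarrow q+hw\,\sigma(w^\top p+\beta)+\eta&&\text{(drift)},\\
p&\leftarrow p-hw\,\sigma(w^\top q+\beta)+\eta&&\text{(kick)},
\end{aligned}
\end{equation}
with arbitrary $w,\eta\in\R^n$ and $\beta\in\R$. We call these layers \emph{elementary}. They include the identity, and our constructions use no others.

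\subsection{Universal approximation property}
Let $\Omega=[0,1]^n$ and $\Omega'=[-1,2]^n$. Write $q_N(\xi)$ for the output of a network with $N$ layers started at $(0,\xi)$, and put
$$E_N(f)=\inf\ \sup_{\xi\in\Omega}\|f(\xi)-q_N(\xi)\|,$$
where the infimum is over all parameters.

\begin{Def}
SPRK Net has the universal approximation property (UAP) if, on every compact subset of $\R^n$, every continuous map into $\R^n$ is a uniform limit of outputs $q_N$.
\end{Def}

For $r=m+\alpha$ with an integer $m\ge0$ and $0<\alpha\le1$, let $\|f\|_r$ be the norm on $\R^n$ that bounds the derivatives of $f$ up to order $m$ and the $\alpha$-H\"older constants of those of order $m$.

\begin{Rem}\label{rem:gap}
In the proof of the UAP in (\cite{MOB2024}), the variable $p$ is only translated. The output is then a linear combination of terms $W^\top\sigma(W\xi+d)$, each of which is a gradient. For $n\ge2$, the map $f(\xi)=(1-\xi_2,\xi_1,\xi_3,\dots,\xi_n)$ of $\Omega$ to itself has circulation $2$ around a unit square. Its distance from every such output is therefore at least $1/2$. We do not use that theorem below.
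\end{Rem}

\section{Optimal approximation by SPRK Net}
We first replace the network by a polynomial model. In this model we encode a smooth function in a shear, and then remove the restriction to gradients.

\subsection{Words of quadratic shears}
The \emph{shear} with potential $G:\R^n\to\R$ is
$$S_G(q,p)=(q+\nabla G(p),p).$$
Let $\Gamma(q,p)=(q+p_1^2e_1,p)$. A \emph{word of length $N$} is a composition of affine symplectic maps and $N$ copies of $\Gamma$. Let $\Wd_N$ be the set of locally uniform limits of words of length at most $N$. Its elements are polynomial maps of degree at most $2^N$, so these limits are limits of coefficients. The set $\Wd_N$ is closed and $\Wd_N\circ\Wd_M\subset\Wd_{N+M}$.

Conjugating $\Gamma$ by $(q,p)\mapsto(\nu q,p/\nu)$ gives its quadratic term any nonzero coefficient. Hence the length of a word is preserved by inversion, and by conjugation with any linear map that multiplies the symplectic form by a nonzero constant. An example of such a map is $D_\delta(q,p)=(\delta q,p)$.

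The link with the network requires the following assumption.
\begin{itemize}
\item[(A)] $\sigma$ is continuous on $\R$, and on some open interval it is $C^2$ and not affine.
\end{itemize}
It holds for $\tanh$, the sigmoid, softplus, GELU, ELU, hard-swish and $\max(0,x)^2$.

\begin{prop}\label{pr:sim}
Assume (A) and let $\Phi\in\Wd_N$. The $q$-component of $\Phi(0,\xi)$ is a locally uniform limit of outputs of networks with at most $C(N+1)$ elementary layers started at $(0,\xi)$, where $C$ depends only on $n$. The same holds for networks started at $(\kappa\xi,0)$, for any fixed $\kappa\ne0$.
\end{prop}

The proof is in Appendix~\ref{app:sim}. We now attach three costs to a polynomial. A univariate polynomial $u$ is identified with $x\mapsto u(x_1)$.

\begin{Def}
For a polynomial $g$ on $\R^n$, the numbers $\sh(g)$, $\out(g)$ and $\der(g)$ are the least $N$ such that, respectively,
\begin{itemize}
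\item $S_g\in\Wd_N$;
\item $g$ is a limit of functions $x\mapsto\ell(\Phi(0,x))$, with $\ell$ affine and $\Phi\in\Wd_N$;
\item $g$ is a limit of derivatives $\partial_nG$ with $\sh(G)\le N$.
\end{itemize}
\end{Def}
An upper bound on any of these costs passes to limits.

\begin{lem}\label{le:calc}
Let $g,g_i$ be polynomials on $\R^n$, $u$ a univariate polynomial and $\ell$ an affine function.
\begin{itemize}
\item[(a)] $\sh$ and $\der$ are subadditive. No cost increases under multiplication by a scalar, and $\sh$ does not increase under an affine substitution.
\item[(b)] $\out(\partial_ig)\le\sh(g)\le2\out(g)$ and $\out(g)\le\der(g)$.
\item[(c)] $\out(u\circ g)\le\out(u)+\out(g)$, $\out(u)\le2\deg u$, and $\der(u'\circ\ell)\le2\out(u)$.
\item[(d)] $\sh(u'(g_1)g_2)\le4(\out(u)+\der(g_1)+\der(g_2))$.
\item[(e)] $\sh(P(g_1,\dots,g_m))\le C(1+\sum_i\der(g_i))$ for every polynomial $P$, with $C$ depending only on $m$ and $\deg P$.
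\end{itemize}
\end{lem}

\begin{pf}
(a) We have $S_{g_1+g_2}=S_{g_1}\circ S_{g_2}$ and $S_{\delta g}=D_\delta S_gD_\delta^{-1}$. An invertible affine substitution conjugates $S_g$ by an affine symplectic map, and singular substitutions are limits of invertible ones.

(b) The $q$-component of $S_g(0,x)$ is $\nabla g(x)$. This gives the first and the last inequality. For the middle one we prove more. Let $\Phi_1,\dots,\Phi_m$ be words of total length $N$, let $\Theta_i=\Phi_i\circ\dots\circ\Phi_1$, and let $H=\sum_i\ell_i\circ\Theta_i$ with affine $\ell_i$. We claim that
\begin{equation}\label{eq:ad}
\sh(H(0,\cdot))\le2N.
\end{equation}
Insert the translation by $\delta J\nabla\ell_i$ after each $\Phi_i$, and apply $\Theta_m^{-1}$ at the end. The resulting word $X_\delta$ has length $2N$. It is the product of the time-$\delta$ flows of the Hamiltonians $\ell_i\circ\Theta_i$, so $X_\delta=\mathrm{id}+\delta J\nabla H+O(\delta^2)$ locally uniformly. Therefore
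$$D_\delta^{-1}X_\delta D_\delta(q,p)=(q+\nabla_pH(\delta q,p),p)+O(\delta),$$
and $\delta\to0$ proves \eqref{eq:ad}.

(c) For the first inequality we may assume, by passing to limits and appending an affine map, that $g=P_1$, where $\Phi(0,x)=(Q(x),P(x))$ and $\Phi$ is a word. Then $D_\delta\Phi D_\delta^{-1}(0,x)\to(0,P(x))$, and we can continue with a word for $u$.

For the second, let $\tau(y)=y+y^2$. Each map
$$(q_1,p_1)\mapsto(-\nu^{-i}p_1,\ \tau(p_1)+\nu^{i}q_1),\qquad i=1,\dots,d,$$
is a word of length one. Started at $(0,y)$, the successive values of $p_1$ satisfy $y_1=\tau(y)$ and $y_{i+1}=\tau(y_i)-\nu y_{i-1}$. They tend to the iterates $\tau^i(y)$ as $\nu\to0$. By \eqref{eq:ad}, every linear combination of $\tau^0,\dots,\tau^d$ has $\sh\le2d$. The operator $\Delta v=v\circ\tau-v$ satisfies $\Delta^iy=i!\,y^{i+1}+O(y^{i+2})$. So these combinations include polynomials $v_i=y^i+O(y^{d+2})$ for $1\le i\le d+1$. Since $\sum_ia_i\delta^{-i}v_i(\delta y)\to\sum_ia_iy^i$, every polynomial of degree $d+1$ has $\sh\le2d$. We apply this to a primitive of $u$ and use (b).

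Finally, $u'\circ\ell=\partial_n(u\circ\ell)/\partial_n\ell$ if $\partial_n\ell\ne0$. The case $\partial_n\ell=0$ is a limit.

(d) The polynomial $u'(g_1)g_2$ is the limit of $\delta^{-1}(u(g_1+\delta g_2)-u(g_1))$, to which (a)--(c) apply.

(e) Write $P$ as a combination of a bounded number of powers of linear forms and use (a)--(c).
\end{pf}

Inequality \eqref{eq:ad} is a symplectic counterpart of reverse differentiation (\cite{Baur1983}). Degenerations of plane automorphisms to shears of high degree, as in (c), are studied in (\cite{Edo2013}).

\begin{lem}\label{le:elem}
Fix $m$ and let $Y\ge2$.
\begin{itemize}
\item[(a)] The cosine is within $1/Y$, in $C^m([-Y,Y])$, of a polynomial with $\out=O(\log Y)$.
\item[(b)] The logarithm is within $1/Y$, in $C^m([1/Y,3/2])$, of a sum of $O(\log Y)$ polynomials with $\out=O(\log Y)$.
\end{itemize}
\end{lem}

\begin{pf}
(a) Applying $w\mapsto2w^2-1$ to $1-y^2/2^{2j+1}$ a total of $j$ times gives $\cos(2^{j+1}\arcsin(y/2^{j+1}))$. For $2^j\ge Y$ its error in $C^m$ is $O(Y^34^{-j})$.

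(b) With $w=1-y$ we have
$$\log y=\log(1-w^{2^j})-\sum_{i<j}\log(1+w^{2^i}).$$
The first term is small enough for some $j=O(\log Y)$. In the others, replace $\log(1+\cdot)$ by its Taylor polynomial at $1/2$ of degree $O(\log Y)$. This series converges geometrically on $[-1/2,1]$, with all derivatives. Lemma~\ref{le:calc}(c) bounds the costs.
\end{pf}

By Lemma~\ref{le:calc}(c), part (a) has the following consequence, in which all exponents are fixed.
\begin{itemize}
\item[(T)] If $\|\omega\|\le N^{O(1)}$, then $\cos(\omega^\top x+\phi)$ is within $N^{-A}$, in $C^m([-N^A,N^A]^n)$, of a polynomial with $\der=O(\log N)$.
\end{itemize}

\subsection{Encoding a smooth function in a shear}
The next lemma stores $K^2$ numbers at cost $O(K)$. It adapts the bit extraction of \cite{Bartlett1998}, which \cite{YZ2020} carried out with polynomial dynamics. Since a shear differentiates its potential, we also need to control the derivatives between the nodes.

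\begin{lem}\label{le:table}
There is an absolute constant $C$ with the following property. For $K\ge2$ and $c_0,\dots,c_{K^2}\in[-1,1]$, there is a univariate polynomial $u$ with $\out(u)\le CK$ and
$$\max_k|u'(k)-c_k|\le\tfrac12,\qquad\|u\|_{C^7([-1,K^2+1])}\le K^C.$$
\end{lem}

Applied to wavelet coefficients, it encodes a third primitive of a given function.

\begin{prop}\label{pr:enc}
Let $f:\R^n\to\R$ satisfy $\|f\|_r\le1$, and let $N\ge2$. There is a polynomial $G$ with $\sh(G)\le CN$ and
$$\sup_\Omega|\partial_n^3G-f|\le CN^{-2r/n},\qquad\|G\|_{C^5(\Omega')}\le N^C,$$
where $C$ depends only on $n$ and $r$.
\end{prop}

Both statements are proved in Appendix~\ref{app:enc}.

\subsection{Vector fields that are not gradients}
The graph $\{(f(\xi),\xi)\}$ is Lagrangian only if $f$ is a gradient. For closed submanifolds of $\R^{2n}$, being Lagrangian passes to uniform limits of embeddings (\cite{Laudenbach1994}). Discs are more flexible: a symplectic disc can be approximated by isotropic ones, a fact used in (\cite{Buhovsky2021}). We need such an approximation by a short word, for a surface on which the symplectic form changes sign. We obtain it from small rapid loops, in the spirit of convex integration (\cite{Gromov1986}).

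Let $\mu\in\{1/2,1/4,\dots\}$, $k=\mu^{-5}$ and $\Lambda=\mu^{-4}$. Let $T$ be the Chebyshev polynomial of degree $k$, and set
\begin{gather*}
U=T'/k,\qquad a(y)=(1-y^2)T(y),\\
b(y)=\tfrac12(1-y^2)\big(T(y)-\tfrac13T(y)^3\big).
\end{gather*}
On $\R^4$, with coordinates $(q_1,q_2,p_1,p_2)$, consider
\begin{equation}\label{eq:H}
\begin{aligned}
H_1&=p_2\cos p_1,\\
H_2&=-\tfrac12a(q_2)q_1^2,\\
H_3&=\mu\big(U(q_2)(\cos p_1-q_2)+T(q_2)/k\big),\\
H_4&=H_2+\mu^2b(q_2).
\end{aligned}
\end{equation}
Each $H_i$ depends on two Poisson commuting coordinates. Its time-one map is therefore $z\mapsto z+J\nabla H_i(z)$, which is a shear in suitable linear symplectic coordinates.

\begin{lem}\label{le:wave}
Let $x\in\R$, $|t|\le1$ and $\tau=t/(1+\Lambda\sin^2x)$. The time-one maps of $H_1,H_2,H_3,H_4$, applied in this order, send $(0,0,x,\tau)$ to
$$(0,\cos x,x,t)+O(\mu),$$
with an absolute implied constant.
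\end{lem}

\begin{pf}
Write $s_i=\sin ix$ and $c_i=\cos ix$. For $0\le\theta\le2$ we have $|\tau||s_1|^\theta\le\mu^{2\theta}$. In particular,
\begin{equation}\label{eq:small}
\Lambda|\tau|s_1^2\le1,\qquad k\tau^2|s_1|^3\le\mu.
\end{equation}
The first map gives $q_1=-\tau s_1$ and $q_2=c_1$, and $q_2$ does not change afterwards. At $c_1$ we have $T=c_k$, $s_1U=s_k$, $|U|\le k$ and
\begin{gather*}
s_1^2U'=c_1U-kc_k,\qquad a=s_1^2c_k,\\
a'=ks_1s_k+O(1),\qquad b'=\tfrac12ks_1s_k^3+O(1).
\end{gather*}

The second map gives $p_1=x+d$ with $d=-\tau s_1^3c_k=O(\mu^4)$. It adds $\frac12a'\tau^2s_1^2=O(\mu)$ to $p_2$.

The third map gives
$$q_1=-\tau s_1-\mu U\sin(x+d)=-(\mu s_k+\tau s_1+e),$$
where $|e|\le\mu|Ud|\le\mu|\tau|s_1^2$. Thus $q_1=O(\mu)$. Since $|U'|d^2\le2k\tau^2s_1^4\le2\mu$, this map adds to $p_2$ the amount
\begin{align*}
-\mu U'\big(\cos(x+d)-c_1\big)&=\mu U's_1d+O(\mu)\\
&=\Lambda\tau s_1^2c_k^2+O(\mu).
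\end{align*}

The fourth map adds $aq_1=O(\mu)$ to $p_1$. By \eqref{eq:small}, it adds to $p_2$ the amount
\begin{align*}
\tfrac12a'q_1^2-\mu^2b'&=\tfrac12ks_1s_k(q_1^2-\mu^2s_k^2)+O(\mu^2)\\
&=\Lambda\tau s_1^2s_k^2+O(\mu).
\end{align*}
Altogether $p_2=\tau(1+\Lambda s_1^2)+O(\mu)=t+O(\mu)$.
\end{pf}

We have written an oscillation into $q_2$ while keeping $q_1$ small, which no shear $S_G$ can do. A commutator converts this oscillation into an arbitrary change of a single component of $q$.

\begin{prop}\label{pr:write}
Let $j<n$ and $A,B\ge1$. There are $A'$ and $C$, depending only on $n,A,B$, with the following property. Let $N\ge2$, and let $F$ be a polynomial with $\sh(F)\le BN$ and $\|F\|_{C^4(\Omega')}\le N^B$. Then some $\Psi\in\Wd_{CN}$ satisfies
$$\big\|\Psi(q,p)-\big(q+\partial_n^2F(\xi)\,e_j,\ \xi\big)\big\|\le N^{-A}$$
whenever $\xi\in\Omega$ and $|q_j|+|q_n|+\|p-\xi\|\le N^{-A'}$.
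\end{prop}

The proof is in Appendix~\ref{app:write}.

\subsection{Approximation rate and universality}

\begin{thm}\label{th:main}
Let $n\ge1$ and $r>0$. Consider SPRK Net \eqref{eq:layer} on $\R^{2n}$, with any $h>0$, input $(0,\xi)$ and output $q_N$.
\begin{itemize}
\item[(i)] Under (A), every $f:\R^n\to\R^n$ and $N\ge1$ satisfy
$$E_N(f)\le C\,\|f\|_r\,N^{-2r/n},$$
where $C$ depends only on $n$ and $r$.
\item[(ii)] If $\sigma$ is piecewise polynomial with finitely many pieces, then
$$\sup_{\|f\|_r\le1}E_N(f)\ge c\,N^{-2r/n},$$
where $c>0$ depends only on $n,r,s,\sigma$.
\item[(iii)] For continuous $\sigma$, the network has the UAP if and only if $\sigma$ is not affine.
\end{itemize}
\end{thm}

\begin{pf}
(i) Let $\|f\|_r\le1$ and $N\ge2$. Apply Proposition~\ref{pr:enc} to each component $f_j$ to obtain $G_j$, and put
$$F_j=\partial_nG_j-\partial_jG_n,\qquad j<n.$$
By Lemma~\ref{le:calc}(a,b), the polynomials $F_j$ and $\partial_n^2G_n$ have $\sh=O(N)$. Let $\Psi_j$ be given by Proposition~\ref{pr:write} for $F_j$ and an exponent $A_j$. Define
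$$\Phi=S_{\partial_n^2G_n}\circ\Psi_{n-1}\circ\dots\circ\Psi_1\in\Wd_{CN}.$$
For $n=1$ only the shear is present.

The shear has Lipschitz constant $N^{O(1)}$ on $\{p\in\Omega'\}$. Choose $A_{n-1}$ so large that it turns an error $nN^{-A_{n-1}}$ into at most $N^{-2r/n}$. Then choose $A_{n-2},\dots,A_1$ in turn, so that $A_{j-1}\ge A_j$ and $nN^{-A_{j-1}}\le N^{-A_j'}/3$. By induction, each $\Psi_j$ is applied to a point that satisfies its hypothesis. Up to an error $N^{-2r/n}$, the $q$-component of $\Phi(0,\xi)$ is then
$$\sum_{j<n}\partial_n^2F_j\,e_j+\nabla\partial_n^2G_n=\sum_{j\le n}\partial_n^3G_j\,e_j.$$
This is within $CN^{-2r/n}$ of $f$ on $\Omega$.

A final linear symplectic scaling removes the normalization of $f$. Proposition~\ref{pr:sim} now gives a network with $O(N)$ layers. We rescale $N$ and pad with identity layers. For bounded $N$, the zero output suffices.

(ii) We use the argument of \cite{Yarotsky2018}. A class of sets with $d$ real parameters, whose membership test takes $t$ arithmetic operations and comparisons, has VC dimension at most $4d(t+2)$ (\cite{Anthony1999}, Theorem~8.4). For the sets $\{\xi:e_1^\top q_N(\xi)>0\}$ both $d$ and $t$ are $O(N)$, so the VC dimension is at most $C_0N^2$. Let $m$ be the least integer with $m^n>C_0N^2$. Place $m^n$ disjoint smooth bumps of height $c'm^{-r}$ in $\Omega$. For small $c'$, every signed sum $g$ of them has $\|ge_1\|_r\le1$. If $E_N(ge_1)<c'm^{-r}$ held for all signs, the $m^n$ centers would be shattered, which is impossible.

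(iii) An affine $\sigma$ gives affine outputs. The converse is proved in Appendix~\ref{app:sim}.
\end{pf}

Thus $N^{-2r/n}$ is the exact order of the worst case error for every piecewise polynomial activation that is not piecewise linear. In particular, (i) cannot be improved under (A) alone. Since $C$ does not depend on $h$, the choice $h=1/N$ is allowed. We also obtain a rate for every continuous target.

\begin{cor}
Assume (A), and let $f:\Omega\to\R^n$ be continuous with modulus of continuity $\omega_f$. Then $E_N(f)\le C\omega_f(N^{-2/n})$, where $C$ depends only on $n$.
\end{cor}

\begin{pf}
Extend $f$ using the nearest point projection onto $\Omega$, and mollify at scale $\delta=N^{-2/n}$. The result $f_\delta$ is within $\omega_f(\delta)$ of $f$ and satisfies $\|f_\delta-f_\delta(0)\|_1\le C\omega_f(\delta)/\delta$. Apply (i) with $r=1$, and use one layer to add $f_\delta(0)$.
\end{pf}

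\section{Conclusion and future work}
Measured by the number of parameters, the symplectic constraint in SPRK Net costs at most a constant factor on H\"older classes, compared with the optimal rate of unconstrained ReLU networks. One neuron per layer and parameters shared between the stages are enough.

Three questions remain open. For piecewise linear activations we prove universality and the lower bound, but no upper rate. For $\tanh$ we prove the upper rate, but no matching lower bound; \cite{YZ2020} point out the same gap for ordinary sigmoid networks. Finally, our weights are unbounded and must be given to high precision, so it would be useful to know the best rate under a bound on the weights.

\appendix

\section{Proofs of Proposition \ref{pr:sim} and Theorem \ref{th:main}(iii)}\label{app:sim}

\subsection{Proof of Proposition \ref{pr:sim}}
We may assume that $\Phi$ is a word. The inner and outer weights in \eqref{eq:elem} are tied, so we cannot amplify a Taylor coefficient of $\sigma$. Instead we run the computation in a region of small symplectic area. By (A), there is $\beta$, near which $\sigma$ is $C^2$, with $\sigma'(\beta)\sigma''(\beta)\ne0$. Let $\epsilon$ be the sign of $\sigma'(\beta)$.

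\emph{Linear maps.} Call a linear map $L$ realizable if some network equals $Lz+o(\|z\|^2)$ as $z\to0$. Products of realizable maps are realizable. Two drifts with weights $w$ and $-w$ add $2h\sigma'(\beta)ww^\top p+o(\|p\|^2)$ to $q$, and similarly for kicks. Hence, for every $w$, the maps
\begin{align*}
X_w(q,p)&=(q+\epsilon ww^\top p,\ p),\\
Y_w(q,p)&=(q,\ p-\epsilon ww^\top q)
\end{align*}
are realizable. If $w^\top v=1$, then $X_wY_v$ has trace one and determinant one on the plane spanned by $(w,0)$ and $(0,v)$, and it fixes a complement. So $(X_wY_v)^6=I$, and the inverses are realizable too.

A symmetric matrix is a sum of $n$ terms $\pm ww^\top$. Every symplectic matrix is a product of at most nine block unit triangular symplectic matrices (\cite{Jin2020}). Thus every linear symplectic map is realizable with $O(n)$ layers.

\emph{The quadratic shear.} Take one drift with $w=\pm e_1$ that fixes the origin, and follow it by a network realizing the inverse of its linear part. For the right sign, this gives
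\begin{equation}\label{eq:quad}
z\mapsto(q+\gamma p_1^2e_1,\ p)+o(\|z\|^2),\quad\gamma=\tfrac h2|\sigma''(\beta)|.
\end{equation}

\emph{Units.} Say that the point $(a\hat q,b\hat p)$ has coordinates $(\hat q,\hat p)$ in the units $(a,b)$. Conjugation by $(q,p)\mapsto(\nu q,p/\nu)$ preserves the set of elementary layers. So the set of maps given by networks of a fixed depth in the units $(a,b)$ depends only on $ab$. Let $ab=\delta^2\to0$.

In the units $(\delta,\delta)$, a network realizing $L$ converges to $L$. In the units $(\gamma\rho^2,\rho)$ with $\gamma\rho^3=\delta^2$, the network \eqref{eq:quad} converges to $\Gamma$. Translations are exact. Therefore, in any units with $ab=\delta^2$, each word of length $N$ is a locally uniform limit of networks with $C(N+1)$ layers.

For the input $(\kappa\xi,0)$, use the units $(1,\delta^2)$ and the word $\Phi\circ L$, where $L(q,p)=(-\kappa p,q/\kappa)$. This proves the second statement.

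\emph{Change of units.} A network realizing $J$ acts by
$$(\delta^{4/3}\hat q,\delta^{2/3}\hat p)\mapsto(\delta^{2/3}\hat p,-\delta^{4/3}\hat q)+o(\delta^{4/3}).$$
After conjugation, we obtain for any $ab=\delta^2$ a network that converges to $J$ when its input is read in the units $(a,b)$ and its output in the units $(a\delta^{-2/3},b\delta^{2/3})$. Start from $(0,\xi)$ in the units $(\delta^2,1)$, apply the word $J\Phi$, and then apply three such networks. As $J^4=I$, the result converges to $\Phi(0,\xi)$ in the units $(1,\delta^2)$. This proves the first statement.

\subsection{Proof of Theorem \ref{th:main}(iii)}
Let $\sigma$ be continuous and not affine. Then its convolution $\bar\sigma$ with some smooth compactly supported probability density is not affine, so $\bar\sigma$ satisfies (A). It is the locally uniform limit of averages
$$\sigma_M=\frac1M\sum_{i=1}^M\sigma(\cdot+\beta_{M,i}).$$

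Let $f$ be continuous on a compact set. After extending and smoothing $f$ and rescaling the domain, the proof of (i) gives a word $\Phi$ such that the $q$-component of $\Phi(0,\xi)$ is as close to $f$ as desired.

Choose $\beta$ with $\bar\sigma'(\beta)\ne0$. With $nM$ drifts we can send $(0,\xi)$ to $(\kappa\xi',\xi)$, where $\kappa=h\nu^2M\bar\sigma'(\beta)$ and
$$\xi_i'=\frac{\sigma_M(\beta+\nu\xi_i)-\sigma_M(\beta)}{\nu\bar\sigma'(\beta)}.$$
Fix $\nu$ small and then $M$ large, so that $\Phi(0,\xi')$ is uniformly close to $\Phi(0,\xi)$. By Proposition~\ref{pr:sim}, some network of elementary $\bar\sigma$-layers started at $(\kappa\xi',0)$ has output close to $f(\xi)$.

Now use the coordinates $(q,p/M')$. In them, $M'$ drifts for $\sigma$, with weight $w/M'$ and biases shifted by $\beta_{M',i}$, form one drift for $\sigma_{M'}$ with weight $w$. Likewise, $M'$ kicks for $\sigma$ with weight $w$ form one kick for $\sigma_{M'}$ with weight $w$. As $M'\to\infty$, these layers converge to the $\bar\sigma$-layers, and the state $(\kappa\xi',\xi/M')$ converges to $(\kappa\xi',0)$. This proves the UAP.

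\section{Proofs of Lemma \ref{le:table} and Proposition \ref{pr:enc}}\label{app:enc}

\subsection{Proof of Lemma \ref{le:table}}
All constants in this proof are independent of $K$ and of the $c_k$.

\emph{Fast functions.} Call a family of smooth functions $v:\R\to\R$, indexed by $K$ and the data, \emph{fast} if the following holds for every integer $A\ge1$. The norm of $v$ in $C^A([-2^{AK},2^{AK}])$ is $2^{O(K)}$, and in this norm $v$ is within $2^{-AK}$ of a polynomial with $\out=O(K)$. The implied constants may depend on $A$.

Quadratic polynomials with coefficients $2^{O(K)}$ are fast, and so is the cosine by Lemma~\ref{le:elem}. By the chain rule and Lemma~\ref{le:calc}, the following are fast as well:
\begin{enumerate}
\item the composition of two fast functions;
\item the derivative of a sum of a bounded number of fast functions, because $\out((\sum P_i)')\le2\sum\out(P_i)$;
\item $P\circ\cos$, if $P$ has degree $O(K)$ and coefficients $2^{O(K)}$;
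\item $e^v$, if $v$ is fast and $\sup|v|=O(K)$, using a Taylor polynomial of degree $O(K)$.
\end{enumerate}
For $1\le j\le d$ and $\phi=\pi/(2d)$ we have $\sin j\phi\ge1/d$ and
$$\sin jy=\frac{\cos j\phi\,\cos jy-\cos j(y+\phi)}{\sin j\phi}.$$
So a trigonometric polynomial of degree $O(K)$ and size $2^{O(K)}$ has the form $P_1(\cos y)+P_2(\cos(y+\phi))$, with $P_1,P_2$ as in (3). Applying (2) to a primitive gives one more fast class:
\begin{enumerate}
\item[(5)] the sum of an affine function with bounded coefficients and two trigonometric polynomials of degree and size $O(K)$, with periods in $[1,K+1]$.
\end{enumerate}

\emph{Storing the data.} An integer $k\in[0,K^2]$ is determined by its residues $i\in\{1,\dots,K\}$ modulo $K$ and $j\in\{1,\dots,K+1\}$ modulo $K+1$. Write $c_{ij}=c_k$, and let $c_{ij}=0$ for the unused pairs. There are $\theta_i\in[1,9/8]$ with
$$|\cos(64^j\theta_i)-c_{ij}|\le\tfrac18\qquad\text{for all }j.$$
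Indeed, multiplication by $64^j$ maps an interval of length $64^{1-j}/8$ onto one of length $8>2\pi+1/8$. So the $j$th condition holds on a subinterval of length $64^{-j}/8$, and we proceed by induction.

The Fej\'er kernel $\chi_K(y)=(\sin\pi y)^2/(K\sin(\pi y/K))^2$ is a nonnegative trigonometric polynomial of period $K$ and degree $K-1$, and its $K$ integer translates sum to one. It equals one on $K\Z$ and zero at the other integers, and $\chi_K'=0$ on $\Z$. Put
\begin{multline*}
Z(y)=\sum_{i=1}^K(\log\theta_i)\,\chi_K(y-i)\\
+\sum_{j=1}^{K+1}\Big(j\log64+\frac{\sin2\pi y}{2\pi\,64^{j}}\Big)\chi_{K+1}(y-j).
\end{multline*}
Then $|Z|=O(K)$, so $F=\sin(e^Z)$ is fast. It is also periodic. At an integer $k$ with residues $i,j$ we have $e^Z=64^j\theta_i$ and $Z'=64^{-j}$. Hence
$$F'(k)=\theta_i\cos(64^j\theta_i),\qquad|F'(k)-c_{ij}|\le\tfrac14.$$

\emph{Control between the nodes.} Let $I_k=[k-\frac18,k+\frac18]$ and $\delta=2^{-C_1K}$. Truncate the power series of $\arcsin$ in $\arcsin(\sin2\pi y)/(2\pi)$. Since $|\sin2\pi y|\le2^{-1/2}$ on $I_k$, a truncation $\varsigma$ of degree $O(K)$ satisfies $\varsigma(y)=y-k+O(\delta^3)$ in $C^{10}(I_k)$. The coefficients of the series are nonnegative, so $|\varsigma|\le1/4$ everywhere. The functions
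$$R(y)=y-(1-\delta)\varsigma(y),\qquad V=\delta^{-1}F\circ R$$
are fast. On $I_k$ we have $R=k+\delta(y-k)+O(\delta^3)$, and therefore
$$\|V'-F'(k)\|_{C^8(I_k)}\le C\delta\|F\|_{C^{10}(\R)}\le\tfrac18$$
if $C_1$ is large. On the whole line, $\|V\|_{C^9}\le2^{C_2K}$. Let
$$w(y)=\frac{\sin^2\pi y\,\cos^{2C_3K}\pi y}{2\pi^2},$$
with the integer $C_3$ so large that the derivatives of $w$ up to order $8$ are at most $2^{-C_2K}$ outside $\bigcup_kI_k$. Then $\|V'w\|_{C^8(\R)}\le K^{O(1)}$. Since $w(k)=w'(k)=0$ and $w''(k)=1$, we also have $(V'w)''(k)=V'(k)$, which is within $3/8$ of $c_k$.

By (5), a primitive of $w$ is fast. Approximate $V$ and this primitive by polynomials $P$ and $Q$ with $\out=O(K)$, so closely that $P'Q'$ is within $1/8$ of $V'w$ in $C^8([-1,K^2+1])$. By Lemma~\ref{le:calc}(c,e), $\sh(P'Q')=O(K)$. The polynomial $u=(P'Q')'$ has all the required properties.

\subsection{Proof of Proposition \ref{pr:enc}}
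We may assume that $N$ is large, as $G=0$ works otherwise. Let $L$ be the largest integer with $2^{nL/2}\le N$.

\emph{Wavelet expansion.} Let $m>\max(r,n+6)$ be an integer, to be fixed at the end in terms of $n$ and $r$. Take a compactly supported orthonormal scaling function $\psi_0$ and wavelet $\psi$ of class $C^m$, with $m$ vanishing moments (\cite{Daubechies1992}). Put $d_0=1$, and $\psi_l=\psi$, $d_l=2^{l-1}$ for $l\ge1$. The orthogonal projection of $f$ to the resolution $2^{-L}$ is
$$f_L(x)=\sum_{l\in\{0,\dots,L\}^n}\ \sum_{k\in\Z^n}c_{l,k}\prod_{i=1}^n\psi_{l_i}(d_{l_i}x_i-k_i).$$
The projection is local and reproduces polynomials of degree less than $m$, so $|f-f_L|\le C2^{-rL}$. Let $j=j(l)=nL-\sum_il_i$. The vanishing moments in the variable with the largest $l_i$ give
$$|c_{l,k}|\le C2^{-r\max_il_i}\le\gamma_l:=C2^{-rL+rj}.$$
We set to zero the coefficients of the terms that vanish on $\Omega$.

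Define $\Psi_l(y)$ by replacing the last factor of $\prod_i\psi_{l_i}(y_i)$ by a third primitive. For $l_n\ge1$ we take the compactly supported primitive. For $l_n=0$ only a bounded set of $k_n$ occurs, so we can cut the primitive off without affecting these terms near $\Omega$. With $\Delta_l=\mathrm{diag}(d_{l_1},\dots,d_{l_n})$, the function
$$G_0(x)=\sum_ld_{l_n}^{-3}\sum_kc_{l,k}\Psi_l(\Delta_lx-k)$$
satisfies $\partial_n^3G_0=f_L$ on $\Omega$.

\emph{Looking up the coefficients.} Choose an integer $B$ such that all $\Psi_l$ are supported in $[-B/4,B/4]^n$. Fix $l$ and one of the $B^n$ classes $k^0+B\Z^n$. Put
$$g(x)=\sum_{k\in k^0+B\Z^n}\Psi_l(\Delta_lx-k),\qquad y=\frac{\Delta_lx-k^0}B.$$
Let $\langle\cdot\rangle$ be a fixed smooth nondecreasing function, with $\langle t\rangle-t$ of period one, that equals $\nu$ on $[\nu-\frac14,\nu+\frac14]$ for each $\nu\in\Z$. For $x\in\Omega'$, the value $\langle y_i\rangle$ lies in an interval $[a_i,a_i+M_i-1]$ with integer endpoints and $M_i\le C2^{l_i}$. The function
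$$\kappa(x)=\sum_{i=1}^n(\langle y_i\rangle-a_i)M_1\cdots M_{i-1}$$
maps $\Omega'$ into $[0,K^2]$ for an integer $2\le K\le C2^{(nL-j)/2}$. Within $\Omega'$, it takes a constant integer value $\kappa_k$ on the support of the $k$th term of $g$, and these values are distinct.

Apply Lemma~\ref{le:table} to the numbers $c_{l,k}/\gamma_l$, then to twice the residuals, and so on. After $I=\lceil(r+1)j\rceil$ steps we have polynomials $u_1,\dots,u_I$ with
$$\Big|c_{l,k}-\gamma_l\sum_{i=1}^I2^{1-i}u_i'(\kappa_k)\Big|\le\gamma_l2^{-I}\le C2^{-rL-j}.$$
Let $G_1$ be the sum, over all $l$, all classes and all $i$, of the terms
\begin{equation}\label{eq:term}
d_{l_n}^{-3}\gamma_l2^{1-i}\,u_i'(\kappa(x))\,g(x).
\end{equation}
On $\Omega'$, this is $G_0$ with its coefficients replaced by the approximations above. Since $\sum_l2^{-j(l)}\le2^n$, we get $|\partial_n^3G_1-f|\le C2^{-rL}\le CN^{-2r/n}$ on $\Omega$. There are $O((L+1)^{n+1})$ terms, and $\|G_1\|_{C^5(\Omega')}\le N^{O(1)}$.

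\emph{Passing to polynomials.} As functions of $y$, both $g$ and $\langle y_i\rangle-y_i$ belong to a finite list of periodic $C^m$ functions that does not depend on $N$. Truncate their Fourier series at degree $D=\lceil N^{1/(2n)}\rceil$ in each variable. This leaves $O(\sqrt N)$ terms and a $C^5$ error $O(D^{n+6-m})$. By (T), we obtain polynomial substitutes for $\kappa$ and $g$ with $\der=O(\sqrt N\log N)$ and negligible further error.

Let $G$ be the result of inserting them in \eqref{eq:term}. By the $C^7$ bound in Lemma~\ref{le:table}, for all large $m$,
$$\|G-G_1\|_{C^5(\Omega')}\le C_mN^{A_0}D^{n+6-m},$$
where $A_0$ depends on $n$ and $r$ but not on $m$. Here we use that, for large $m$ and $N$, the substitute for $\kappa$ maps $\Omega'$ into $[-1,K^2+1]$. Fix $m$ so that the right side is $O(N^{-2r/n})$. Finally, Lemma~\ref{le:calc}(a,d) gives
\begin{align*}
\sh(G)&\le C\sum_l(j+1)2^{(nL-j)/2}+C\sqrt N(\log N)^{n+2}\\
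&\le CN.
\end{align*}

\section{Proof of Proposition \ref{pr:write}}\label{app:write}
Put $G=\partial_nF$, $g=\partial_n^2F$ and $M=N^B$. By Lemma~\ref{le:calc}(b), $\der(G)$ and $\der(g)$ are $O(N)$. None of the increments below depends on the coordinates $q_i$ with $i\ne j,n$, so we may take these to be zero initially. We first follow the point $(0,\xi)$ under smooth shears, and describe the last ones first.

\emph{Step 1: from an oscillation to $g$.} Let $\rho>0$ be small, $\lambda=\rho^{-3}$ and $c=\cos\lambda\xi_j$. Suppose that the state is $(\rho c\,e_n,\xi)$. Define
$$K_1=2\rho^2G(p)\sin\lambda p_j,\qquad K_2=\tfrac12\rho^3g(p)\sin2\lambda p_j,$$
and apply, in this order,
$$p_n\leftarrow p_n+q_n,\quad S_{K_1},\quad p_n\leftarrow p_n-q_n,\quad S_{-K_1-K_2}.$$
The first shear is evaluated at $\xi^+=\xi+\rho c\,e_n$. The second is evaluated at
$$\xi^-=\xi-\partial_nK_1(\xi^+)e_n=\xi+O(\rho^2M),$$
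which is also the final value of $p$. Both points have $j$th coordinate $\xi_j$. At the end, $q_i=O(\rho M)$ for $i\ne j$, and
\begin{align*}
q_j&=\frac{2c}\rho\big(G(\xi^+)-G(\xi^-)\big)\\
&\qquad-g(\xi^-)\cos2\lambda\xi_j+O(\rho^2M)\\
&=(2c^2-\cos2\lambda\xi_j)\,g(\xi)+O(\rho M^2)\\
&=g(\xi)+O(\rho M^2).
\end{align*}
Fix $\rho=N^{-O(1)}$ so that $\xi^\pm\in[-\frac12,\frac32]^n$ and the total error is at most $N^{-A}/4$. The four maps have Lipschitz constants $N^{O(1)}$ on $\{p\in\Omega'\}$.

\emph{Step 2: creating the oscillation.} Use the coordinates
$$(\hat q_1,\hat q_2,\hat p_1,\hat p_2)=\Big(\frac{q_j}{\rho\lambda},\ \frac{q_n}\rho,\ \lambda p_j,\ p_n\Big),$$
and divide the other $q_i$ by $\rho$. This multiplies the symplectic form by $1/\rho$, so it preserves word lengths. Apply Lemma~\ref{le:wave} in these coordinates, with $x=\lambda\xi_j$ and $t=\xi_n$. The maps \eqref{eq:H} take $(0,0,x,\tau)$ to a point that, in the original coordinates, is within $O(\lambda\mu)$ of the state assumed in Step~1. Fix $\mu=N^{-O(1)}$ so that this changes the final result by at most $N^{-A}/4$.

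The derivatives of $T$ up to order three are $O(k^6)$ on $[-1-k^{-2},1+k^{-2}]$. So each of these four maps has Lipschitz constant $N^{O(1)}$ on a ball of radius $N^{-O(1)}$ around the point to which it is applied.

\emph{Step 3: replacing $t$ by $\tau$.} Apply to $(0,0,x,t)$ the shear with potential
$$H_0=\frac{\delta\,\hat p_2^2}{2(1+\Lambda\sin^2\hat p_1)},$$
followed by $(\hat q_2,\hat p_2)\mapsto(-\delta\hat p_2,\hat q_2/\delta)$. The result is $(O(\delta\Lambda),-\delta t,x,\tau)$. Fix $\delta=N^{-O(1)}$ so that the final result again changes by at most $N^{-A}/4$.

\emph{Step 4: polynomial potentials.} We have composed a bounded number of maps. Each has Lipschitz constant $N^{O(1)}$ on a ball of radius $N^{-O(1)}$ around its argument, and all arguments have size $N^{O(1)}$. Hence there is $A'\ge A+3$ such that errors $N^{-A'}$, in the initial point and in each map on its ball, change the result by at most $N^{-A}/8$. It remains to approximate the potentials to this accuracy in $C^1$ by polynomials with $\sh=O(N)$.

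In $K_1,K_2,H_1,H_3$, replace the sines and cosines using (T). Since $k$ is a power of two, $T$ is an iterate of $2y^2-1$, so $\out(T)=O(\log N)$. By Lemma~\ref{le:calc}(b,c), $T'$ and $T''$, as functions of any coordinate, have $\der=O(\log N)$. Moreover,
$$T(y)=k^{-2}\big(yT'(y)-(1-y^2)T''(y)\big).$$
Thus $K_1,K_2,H_1,\dots,H_4$ become polynomials of bounded degree in a bounded number of functions with $\der=O(N)$, and Lemma~\ref{le:calc}(e) applies.

The potential $H_0$ is a multiple of $\hat p_2^2/y$, where
$$y=\frac{1+\Lambda\sin^2\hat p_1}{1+\Lambda}\in\Big[\frac1{1+\Lambda},1\Big].$$
Approximate $y$ by a polynomial $\tilde y$ using (T), and $1/y$ by the derivative of the sum in Lemma~\ref{le:elem}(b). This gives $O(\log N)$ terms of the form $u'(\tilde y)\hat p_2^2$. By Lemma~\ref{le:calc}(d), each has $\sh=O(\log N)$. The resulting composition $\Psi$ lies in $\Wd_{CN}$ and satisfies the stated bound.

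\end{document}
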